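\documentclass{article}

\usepackage[round]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[letterpaper,left=3cm,right=3cm,top=1in,bottom=1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=orange]{hyperref}
\usepackage{cleveref}

\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\DeclareMathOperator{\kl}{kl}

\title{A Note on Certifying the Gibbs Risk by Conditioning on Failure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  The Gibbs risk in a PAC-Bayes bound can be certified cheaply by drawing a fresh hypothesis for every evaluation of the loss.
  Biggs proved this by inverting Hoeffding's relative entropy inequality.
  This note gives a direct proof of the same guarantee: round each loss to a random bit, then condition on the failure of the certificate.
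  The only analytic fact needed is the convexity of the binary relative entropy.
\end{abstract}

\section{Overview}

A PAC-Bayes risk certificate depends on the empirical Gibbs risk of a posterior \(\rho\).
Given data \(s = (z_1, \dots, z_m)\) and a loss \(\ell\) with values in \([0,1]\), this is
\(L_s(\rho) := \frac1m \sum_{j=1}^m \E_{H \sim \rho}\, \ell(H, z_j)\).
It seldom has a closed form, so it must be bounded by sampling.
The bounds are written in terms of
\[
  \kl(q,p) := q \log\frac qp + (1-q) \log\frac{1-q}{1-p},
  \qquad
  \kl^{-1}(q,c) := \sup\{p \in [0,1] : \kl(q,p) \le c\},
\]
where \(0 \log(0/y) = 0\) for \(y \ge 0\), and \(x \log(x/0) = \infty\) for \(x > 0\).

\citet{langford01} evaluate each of \(n\) sampled hypotheses on all the data, which gives an effective sample size of \(n\).
Sharpening a result of \citet{biggsguedj22}, \citet{biggs22} showed that the same number of loss evaluations gives an effective sample size of \(nm\) if each has its own hypothesis.

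\begin{theorem}[Main Result; {\citealp[Theorem 2]{biggs22}}]\label{th:main}
  Fix \(s\), \(\rho\), a loss \(\ell \in [0,1]\), \(n \in \mathbb{N}\) and \(\delta \in (0,1)\).
  If \(H_1, \dots, H_{nm}\) are drawn independently from \(\rho\), then with probability at least \(1-\delta\),
  \[
    L_s(\rho) \le \kl^{-1}\left( \frac1{nm} \sum_{i=1}^n \sum_{j=1}^m \ell(H_{j+m(i-1)}, z_j),\ \frac1{nm} \log\frac1\delta \right).
  \]
\end{theorem}

The original proof rests on the tail bound of \citet{hoeffding63}, which is proved in full in \citet[Theorem 5.1]{mulzer18}.
That takes Markov's inequality for an exponential moment, a chord bound to handle non-binary losses, the arithmetic--geometric mean inequality to handle unequal means, and an optimisation of the exponent.
The tail bound is then inverted through a one-sided version of \(\kl\), as in \citet{langford05} and \citet{foong22}.
Writing down the optimal likelihood ratio at the outset \citep[as in][Section 3.4]{mulzer18} saves the optimisation but leaves the other steps.

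The closest precedent for the present proof is a second route to the tail bound, which conditions on the tail event.
This idea goes back at least to \citet{csiszar84}, and \citet{gavinsky12} carry it out for binary variables with unequal means.
For independent variables it chains three inequalities for relative entropy: superadditivity, data processing and convexity.
It covers values in \([0,1]\) once data processing is taken in the form of \citet{garivier19}, which is proved by randomised rounding \citep[see also][Corollary 2]{gerchinovitz17}.
The inversion then remains to be done.

\paragraph{Alternative proof.}
The argument below borrows both the conditioning and the rounding, and makes two changes.
First, all the losses are rounded before any divergence is computed.
The chain rule for the resulting bits is an identity between finite sums, and one application of Jensen's inequality replaces the three inequalities above.
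Second, the conditioning is on the failure of the certificate itself, so there is no tail threshold to solve for.
No exponential moment or free parameter appears, and boundary values of the risk or its estimate need no separate treatment.
What is offered is this shorter route; neither the devices nor the inequalities they yield are claimed as new.

\Cref{section:proof} contains the whole proof.
\Cref{section:test} applies it to test sets, where a statement of \citet{biggs22} needs a correction.

\section{Proof of \texorpdfstring{\Cref{th:main}}{Theorem 1}}\label{section:proof}

We use only that \(\kl(x,x) = 0\) and that \(\kl\) is jointly convex on \([0,1]^2\).\footnote{For completeness: \(x \log(x/y) = \sup_{a>0} (x \log a + x - ay)\) for all \(x, y \ge 0\). This is immediate if \(xy = 0\), and otherwise is \(\log u \le u - 1\) with \(u = ay/x\). So both terms of \(\kl\) are suprema of affine functions. Convexity of \(\kl\) also makes \(\kl^{-1}(\cdot, c)\) concave, hence measurable.}
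The first step shows that conditioning on an event can move an average far only if the event is rare.

\begin{theorem}[Conditional mean]\label{th:cond}
  Let \(X_1, \dots, X_T \in [0,1]\) be independent, with average \(X\), and let \(p := \E X\).
  For any event \(A\) determined by these variables, with \(\Pr(A) > 0\),
  \[
    \kl\bigl(\E[X \mid A],\, p\bigr) \le \frac1T \log\frac1{\Pr(A)}.
  \]
\end{theorem}

\begin{proof}
  Let \(B_t := \mathbf{1}\{U_t < X_t\}\), where the \(U_t\) are uniform on \([0,1]\) and independent of each other and of \(X_1, \dots, X_T\).
  The bits \(B_t\) are independent with means \(p_t := \E X_t\), and \(\E[B_t \mid A] = \E[X_t \mid A]\).
  Write \(B = (B_1, \dots, B_T)\) and \(B_{<t} = (B_1, \dots, B_{t-1})\).
  Every string \(b\) with \(\Pr(B = b \mid A) > 0\) satisfies
  \[
    \frac1{\Pr(A)}
    \ge \frac{\Pr(B = b \mid A)}{\Pr(B = b)}
    = \prod_{t=1}^T \frac{\Pr(B_t = b_t \mid A,\, B_{<t} = b_{<t})}{\Pr(B_t = b_t)}.
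  \]
  Take logarithms and average over \(b\) with weights \(\Pr(B = b \mid A)\).
  Put \(Q_t := \Pr(B_t = 1 \mid A, B_{<t})\).
  Given \(A\) and the earlier bits, factor \(t\) equals \(Q_t/p_t\) with probability \(Q_t\) and \((1-Q_t)/(1-p_t)\) otherwise, so its logarithm has mean \(\kl(Q_t, p_t)\).
  Therefore
  \[
    \frac1T \log\frac1{\Pr(A)}
    \ge \frac1T \sum_{t=1}^T \E\bigl[\kl(Q_t, p_t) \mid A\bigr]
    \ge \kl\bigl(\E[X \mid A],\, p\bigr),
  \]
  by Jensen's inequality and \(\E[Q_t \mid A] = \E[B_t \mid A] = \E[X_t \mid A]\).
\end{proof}

\begin{proof}[Proof of \Cref{th:main}]
  The \(T = nm\) losses \(\ell(H_{j+m(i-1)}, z_j)\) are independent, and their average \(X\) has mean \(p = L_s(\rho)\).
  Let \(c := T^{-1} \log(1/\delta)\), and suppose that the failure event \(A := \{\kl^{-1}(X,c) < p\}\) has probability greater than \(\delta\).
  By \Cref{th:cond}, \(q := \E[X \mid A]\) satisfies \(\kl(q,p) \le c\).

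  Some outcome in \(A\) has \(X \ge q\).
  At that outcome \(q \le X \le \kl^{-1}(X,c) < p\), so by convexity
  \[
    \kl(X,p) \le \max\{\kl(q,p),\, \kl(p,p)\} \le c.
  \]
  Hence \(p \le \kl^{-1}(X,c)\), contradicting the definition of \(A\).
\end{proof}

\section{Test Sets and Sub-Sampling}\label{section:test}

The last proof applies unchanged to any average of independent variables in \([0,1]\).
It therefore also certifies the population Gibbs risk, \(L(\rho) := \E_{Z \sim \mathcal{D}}\, \E_{H \sim \rho}\, \ell(H,Z)\), from held-out data.

\begin{theorem}[Test set bound]\label{th:test}
  Fix a distribution \(\mathcal{D}\), a posterior \(\rho\), a loss \(\ell \in [0,1]\), \(m, n \in \mathbb{N}\) and \(\delta \in (0,1)\).
  If \(Z_1, \dots, Z_m \sim \mathcal{D}\) and \(H_1, \dots, H_{nm} \sim \rho\) are all independent, then with probability at least \(1-\delta\),
  \[
    L(\rho) \le \kl^{-1}\left( \frac1{nm} \sum_{i=1}^n \sum_{j=1}^m \ell(H_{j+m(i-1)}, Z_j),\ \frac1m \log\frac1\delta \right).
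  \]
\end{theorem}

\begin{proof}
  Run the proof of \Cref{th:main} with the \(T = m\) independent variables \(X_j := \frac1n \sum_{i=1}^n \ell(H_{j+m(i-1)}, Z_j)\), each of mean \(L(\rho)\).
\end{proof}

\citet[Theorem 5]{biggs22} states this bound with \(\frac1{nm} \log\frac1\delta\) as the second argument.
Losses that share a test point need not be independent, and that version is false for every \(n \ge 2\).
Indeed, take \(\ell(h,z) = z\) and \(\mathcal{D} = \operatorname{Bernoulli}(p)\), with \(1 - \delta^{1/(nm)} < p < 1 - \delta^{1/m}\).
All the \(Z_j\) vanish with probability \((1-p)^m > \delta\), and the stated bound then equals \(1 - \delta^{1/(nm)} < p = L(\rho)\).

This does not affect \Cref{th:main}, in which the data are fixed.
The sub-sampling that Biggs suggests for large datasets is also valid if every hypothesis receives a freshly drawn example: this is \Cref{th:test} with \(n = 1\), \(\mathcal{D}\) uniform on \(s\), and \(m\) the size of the sub-sample.

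\end{document}
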